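# Neyman-Pearson Oracle Inequalities with a Second-Order Price for the False Positive Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

A Neyman-Pearson (NP) classifier should have few false negatives while keeping its false positive probability below a level $\alpha$. Scott's oracle inequalities for this problem charge a weight $\kappa$ for violating the level, and their remainder contains $\kappa$ times a complexity penalty. We give a learning rule for which the weight multiplies only the *square* of the penalty and a dimension-free confidence term. The penalty itself is multiplied by the slope $\lambda_\alpha$ of the optimal receiver operating characteristic, which the rule does not know. The result includes $\kappa=\infty$, where the level is respected with high probability, and it needs no assumption on the distributions beyond the existence of densities. The same rule adapts to a margin condition, with no logarithmic factor in the leading term.

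Lower bounds show that, under exact control of the level, the remainder is optimal up to logarithmic factors in its second-order terms and in the model index. They also show that no rule which returns a member of the given class, or a mixture of members, can achieve the improvement.

## 1 Introduction

In Neyman-Pearson classification the two kinds of error play different roles. The user fixes a level $\alpha\in(0,1)$ for the false positive probability, and the learner tries to make the false negative probability as small as that level permits. Because the distributions are known only through a sample, a classifier fitted to meet the level empirically tends to exceed it in truth. This paper asks how much that tendency has to cost.

Some notation is needed to make the question precise. Write $R_0(f)$ and $R_1(f)$ for the false positive and false negative probabilities of a classifier $f$. Let $\beta_\alpha$ be the least value of $R_1$ subject to $R_0\le\alpha$, and let $\lambda_\alpha$ be the threshold of the optimal likelihood ratio test. Scott [1] introduced the net errors

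$$\mathcal M^\kappa(f)=\kappa(R_0(f)-\alpha)_++(R_1(f)-\beta_\alpha)_+,\qquad \mathcal N^\kappa(f)=\kappa(R_0(f)-\alpha)_++R_1(f)-\beta_\alpha .$$

Given penalties $\phi_0,\phi_1$ that bound the deviations of the two empirical errors over a class $\mathcal F$, his Theorem 1 provides a rule that satisfies, with high probability,

$$\mathcal M^\kappa(\widehat f)\le\inf_{f\in\mathcal F:\,R_0(f)\le\alpha}\big\{R_1(f)-\beta_\alpha+2(\kappa+\lambda_\alpha)\phi_0(f)+2\phi_1(f)\big\}.\tag{1}$$

His Theorem 2 is a companion bound for $\mathcal N^\kappa$ with coefficient $2\kappa$.

Inequality (1) has three weaknesses. First, it deteriorates as the constraint is taken more seriously, and it is empty at $\kappa=\infty$. Second, the rule needs $\lambda_\alpha$, so in practice this number is replaced by its upper bound $1/\alpha$, which can be larger by an arbitrary factor. Third, the bound does not improve when the likelihood ratio is rarely close to its threshold.

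We remove all three. A simplified form of our result states that one rule, for all $\kappa\le\infty$ at once, satisfies

$$\mathcal M^\kappa(\widehat f)\le\inf_{f\in\mathcal F:\,R_0(f)\le\alpha}\Big\{2(R_1(f)-\beta_\alpha)+C\Big[\lambda_\alpha\sqrt\alpha\,\phi_0(f)+\phi_1(f)+\frac{\phi_0(f)^2}{\alpha}+\sqrt{\frac{t}{\alpha n_0}}\Big]\Big\}.$$

Here the penalties have the usual order for Vapnik-Chervonenkis (VC) classes, $n_0$ is the class 0 sample size, and $t$ is of the order of $\log(1/\delta)$ plus an iterated logarithm of the complexity of $f$. The full result has leading constant arbitrarily close to one and a smaller, localized remainder.

The idea is to repair the fitted classifier after measuring its violation. Suppose a fitted classifier $g$ exceeds the level by much more than $\phi_0^2$ and the error of estimating a single probability. Then $g$ must differ from a good comparator on a set much larger than the violation. Such a set can be found from the data, and the average likelihood ratio on it is at most $\lambda_\alpha$, up to approximation error. Deleting a slice of it restores the level cheaply.

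Section 2 presents the rule and the main inequality, and compares them with earlier work. Section 3 supplies penalties. Section 4 gives a more general form of the inequality and applies it under a margin condition. Lower bounds are in Section 5 and extensions in Section 6. Proofs are deferred to the appendix.

## 2 Main Results

Let $\mathbf P_0,\mathbf P_1$ be distributions on $\mathbb R^d$. Our only standing assumption on them is the following.

**A1** $\mathbf P_0$ and $\mathbf P_1$ have Lebesgue densities $p_0$ and $p_1$.

We identify a classifier with the set on which it equals 1, so that $R_0(f)=\mathbf P_0(f)$ and $R_1(f)=1-\mathbf P_1(f)$. These definitions extend linearly to randomized classifiers $f:\mathbb R^d\to[0,1]$. We set $\infty\cdot0=0$ and take all suprema and selections to be measurable. The letters $C,c$ denote positive universal constants whose values may change from line to line.

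By the Neyman-Pearson lemma and the absence of atoms, there are a number $\lambda_\alpha\ge0$ and a set $f^*_\alpha$ such that

$$\{p_1>\lambda_\alpha p_0\}\subset f_\alpha^*\subset\{p_1\ge\lambda_\alpha p_0\},\qquad R_0(f^*_\alpha)\le\alpha,\qquad \lambda_\alpha R_0(f_\alpha^*)=\lambda_\alpha\alpha .$$

If several such pairs exist, our upper bounds hold for each. We have $\beta_\alpha=R_1(f^*_\alpha)$ and $\lambda_\alpha\alpha\le\mathbf P_1(f^*_\alpha)\le1$. The excess cost-sensitive risk at cost $\lambda_\alpha$ is

$$\Delta(f):=R_1(f)-\beta_\alpha+\lambda_\alpha(R_0(f)-\alpha)=\int|f-f^*_\alpha|\,|p_1-\lambda_\alpha p_0|\,dx\ge0 .$$

**Lemma 1.** *For all $\kappa\ge0$ we have $\Delta\le\mathcal M^{\lambda_\alpha}$ and $\mathcal M^\kappa\le\mathcal N^{\kappa+\lambda_\alpha}$. If the sets $E$ and $f$ are disjoint, then $\mathbf P_1(E)\le\lambda_\alpha\mathbf P_0(E)+\Delta(f)$.*

We observe independent iid samples of sizes $n_0,n_1\ge2$ from the two classes. Random class sizes are handled by conditioning, as in [1]. From the class $y$ sample we take two disjoint parts of size $m_y=\lfloor n_y/2\rfloor$. Hats denote empirical quantities on the first part, and tildes those on the second.

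### 2.1 Measuring the estimation error

Put $\mu=\lambda_\alpha\mathbf P_0+\mathbf P_1$ and $\rho(f)=\int|f-f^*_\alpha|\,d\mu$. The leading stochastic term in our bound is

$$\Psi_\theta(\varepsilon)=\sup_{f:\mathbb R^d\to[0,1]}\Big\{\sqrt{\varepsilon\rho(f)}-\theta\,\mathcal M^{\lambda_\alpha}(f)\Big\}.$$

It compares a standard deviation with an excess error, as is customary in localized analyses of classification [2]. It does not involve $\kappa$. To bound it, define

$$\tau=\min\{\alpha\lambda_\alpha,\beta_\alpha\},\qquad \xi=\frac{|p_1-\lambda_\alpha p_0|}{p_1+\lambda_\alpha p_0},$$

with $\xi=1$ where the denominator vanishes.

**Lemma 2.** *For $\varepsilon,\theta,u>0$ and $b\ge1$:*

1. $\Psi_{\theta/b}(\varepsilon)\le b\,\Psi_\theta(\varepsilon)$;
2. $\Psi_\theta(\varepsilon)\le2\sqrt{\tau\varepsilon}+\varepsilon/\theta$;
3. $\Psi_\theta(\varepsilon)\le\sqrt{\varepsilon\,\mu(\xi\le u)}+\varepsilon/(4\theta u)$.

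### 2.2 Designing the classifier

Let $\mathcal F^1,\dots,\mathcal F^K$ be classes of sets, not necessarily nested. We assume that each contains $\emptyset$; adding it raises a VC dimension by at most one. Fix $\delta\in(0,1)$ and put

$$t_k=\log(10k^3/\delta),\qquad\sigma_{y,k}=\sqrt{t_k/m_y}.$$

A *slab* is the set of points whose first coordinate lies in a given interval, which may be empty or unbounded. Let $\mathcal D^k$ consist of the sets $(g\setminus f)\cap I$, where $f,g\in\mathcal F^k$ and $I$ is a slab.

**Definition 1.** *Numbers $\phi_{y,k}\ge\sigma_{y,k}$, $y=0,1$, are* root penalties *for $\mathcal F^k$ if, for all distributions and $y=0,1$,*

$$\Pr\Big(\sup_{D\in\mathcal D^k}\Big|\sqrt{\mathbf P_y(D)}-\sqrt{\widehat{\mathbf P}_y(D)}\Big|>\phi_{y,k}\Big)\le e^{-t_k}.$$

For VC classes, root penalties are no larger in order than the VC penalties of [1]; see Section 3. Write $L_\sigma(p)=(\sqrt p-\sigma)_+^2$ and $U_\sigma(p)=(\sqrt p+\sigma)^2$. Our rule, NP-CUT, takes a weight $\gamma\in(0,\infty]$ and has three steps.

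**Fit.** For each $k$, choose

$$g_k\in\arg\min_{g\in\mathcal F^k}\ \gamma\big(L_{\sigma_{0,k}}(\widehat R_0(g))-\alpha\big)_++\widehat R_1(g).\tag{2}$$

**Cut.** Let $\overline R_k=U_{\sigma_{0,k}}(\widetilde R_0(g_k))$. For $D\in\mathcal D^k$ with $D\subset g_k$, put $\ell_k(D)=\overline R_k-L_{\phi_{0,k}}(\widehat{\mathbf P}_0(D))$, except that $\ell_k(g_k)=0$. This is an upper confidence bound for $R_0(g_k\setminus D)$. Choose

$$D_k\in\arg\min_{D\in\mathcal D^k,\ D\subset g_k}\ \gamma(\ell_k(D)-\alpha)_++2\widehat{\mathbf P}_1(D).\tag{3}$$

Set $\widehat f_k=g_k\setminus D_k$ and $c_k=\gamma(\ell_k(D_k)-\alpha)_+$. The number $c_k$ is finite because $D=g_k$ is allowed.

**Select.** Start from $j=1$. For $k=2,\dots,K$ in turn, replace $j$ by $k$ if

$$c_k+U_{\sigma_{1,k}}\big(\widetilde{\mathbf P}_1(\widehat f_j\setminus\widehat f_k)\big)\le c_j+L_{\sigma_{1,k}}\big(\widetilde{\mathbf P}_1(\widehat f_k\setminus\widehat f_j)\big).\tag{4}$$

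Return $\widehat f=\widehat f_j$ for the final $j$.

The output is not randomized. It agrees with one member of $\mathcal F^j$ outside a slab, and with the intersection of at most three members or their complements inside it.

**Theorem 1.** *Let $2\lambda_\alpha\le\gamma\le\infty$ and $\bar\gamma=\min\{\gamma,1/\alpha\}$. Let $\widehat f$ be the output of NP-CUT with root penalties. With probability at least $1-\delta$, for all $k\le K$, all $f\in\mathcal F^k$ and all $\theta\in(0,1]$,*

$$\mathcal N^\gamma(\widehat f)\le(1+\theta)\,\mathcal N^\gamma(f)+C\left[\Psi_\theta\big(\lambda_\alpha\phi_{0,k}^2+\phi_{1,k}^2\big)+\frac{\bar\gamma\,\phi_{0,k}^2}{\theta}+\phi_{1,k}^2+\bar\gamma\sqrt{\frac{\alpha t_k}{n_0}}\right].$$

*If also $\gamma\ge\kappa+\lambda_\alpha$, the right side bounds $\mathcal M^\kappa(\widehat f)$ as well.*

Some remarks:

- Both conditions on $\gamma$ follow from the hypothesis $\gamma\ge2(\kappa+\lambda_\alpha)$ of [1, Theorem 1]. As in [1, Theorem 2], the comparator may violate the level when $\gamma$ is finite.
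- The weight enters only through $\bar\gamma$, which multiplies a squared penalty and a term with no penalty in it.
- If $\mu(\xi=0)=0$, which is the no-ties condition used in [1], then Lemma 2(3) gives $\Psi_\theta(\varepsilon)=o(\sqrt\varepsilon)$. The dependence on the penalties is then of smaller order than in (1).

The choice $\gamma=\infty$ is always allowed and requires no information about the distributions.

**Corollary 1.** *Take $\gamma=\infty$ and put $\chi_k=\phi_{0,k}^2/\alpha+\phi_{1,k}^2$. With probability at least $1-\delta$ we have $R_0(\widehat f)\le\alpha$ and, for every $k$ and every $f\in\mathcal F^k$ with $R_0(f)\le\alpha$,*

$$R_1(\widehat f)\le R_1(f)+C\left[\lambda_\alpha\sqrt\alpha\,\phi_{0,k}+\sqrt\tau\,\phi_{1,k}+\sqrt{(R_1(f)-\beta_\alpha)\chi_k}+\chi_k+\sqrt{\frac{t_k}{\alpha n_0}}\right].$$

On this event $\mathcal M^\kappa(\widehat f)=\mathcal N^\kappa(\widehat f)=R_1(\widehat f)-\beta_\alpha$ for every $\kappa$.

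### 2.3 Rates of convergence

Say that the *margin condition* holds with parameters $B,q\ge0$ if

$$\mu(\xi\le u)\le Bu^q\qquad\text{for }0<u\le1/2.\tag{5}$$

This is the condition of Mammen and Tsybakov [3] at the threshold $\lambda_\alpha$. With $q=0$, every pair of distributions satisfies it for some $B$.

Consider the example of [1, Section 2.3]. There $n_0\asymp n_1\asymp n$, and the best classifier of level $\alpha$ in the class of dimension $V$ has excess error of order $V^{-s}$. Inequality (1) gives the rate $(\log n/n)^{s/(2s+1)}$ for finite $\kappa$.

Run NP-CUT with $\gamma=\infty$ on the classes of dimensions $V_k\asymp2^k$, $k\le\log_2n$. For fixed $\alpha$ and $\delta$, Theorem 3 below balances $V^{-s}$ against $(V/n)^{(1+q)/(2+q)}$ and gives

$$R_0(\widehat f)\le\alpha,\qquad R_1(\widehat f)-\beta_\alpha=O\Big(n^{-\frac{s(1+q)}{s(2+q)+1+q}}+\sqrt{\frac{\log\log n}{n}}\Big).$$

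This is polynomially faster whenever $q>0$. For $s=q=1$, the exponent rises from $1/3$ to $2/5$. The rule knows none of $s$, $q$, $B$ and $\lambda_\alpha$.

### 2.4 Relation to previous work

Constrained empirical risk minimization was analyzed by Cannon et al. [4] and by Scott and Nowak [5]. The closest result to ours is Scott's inequality (1). He also treats $\kappa=\infty$, but only against comparators whose level is at most $\alpha-2\phi_0$. That restriction can exclude every useful member of the class.

Rigollet and Tong [6] obtain exact control for mixtures of $M$ classifiers under a convex surrogate loss. Their excess surrogate risk contains a term of order at least $\alpha^{-1}\sqrt{\log M/n_0}$. Kalan and Kpotufe [7] determine the distribution-free rates for a fixed VC class, up to logarithms, when $\mathbf P_0$ is known or the level is relaxed by a uniform deviation bound. Clémençon and Vayatis [8] study fast rates for constrained minimization under low noise, also with a relaxed level. When $\mathbf P_0$ is unknown, these results pay a first-order class 0 penalty, in the level or in the excess error, and that payment does not shrink with $\lambda_\alpha$.

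A second line of work thresholds a score. The plug-in rules of Tong [9] and Zhao et al. [10] control the level and exploit margin conditions, but require an accurate estimate of the likelihood ratio. Huang [11] identifies an overshoot of order $n^{-2/3}$ for smooth linear problems in fixed dimension, and corrects it asymptotically by moving the threshold. Our classes need not come with a score, and need not contain a good classifier at any level other than $\alpha$.

Several ingredients are borrowed. Certifying the level on held-out data is the basis of the umbrella algorithm [12]. Modifying an empirical minimizer where it disagrees with a second classifier was used by Bousquet and Zhivotovskiy [13] to obtain fast rates with abstention. Step (4) is a variant of selection by pairwise tests, surveyed in [14]. Separating regions by noise level to remove a logarithm is due, in conventional classification, to Hanneke, Wang and Xu [15]. The contribution here is the cut (3) and its analysis, which separate the weight on the constraint from the first-order complexity term.

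## 3 Complexity Penalties

Let $S_{\mathcal G}(N)$ be the largest number of subsets that a class $\mathcal G$ picks out of $N$ points. The relative VC inequalities [14, Theorem 5.1] state the following for an iid sample of size $m$. With probability at least $1-e^{-t}$, every $G\in\mathcal G$ satisfies

$$|\mathbf P(G)-\widehat{\mathbf P}(G)|\le2\sqrt{\max\{\mathbf P(G),\widehat{\mathbf P}(G)\}\,\frac{\log(8S_{\mathcal G}(2m))+t}{m}} .$$

Now $|\sqrt a-\sqrt b|\le|a-b|/\sqrt{\max\{a,b\}}$ and $S_{\mathcal D^k}(N)\le S_{\mathcal F^k}(N)^2(N+1)^2$. So whenever $H_{y,k}\ge\log S_{\mathcal F^k}(2m_y)$, root penalties are given by

$$\phi_{y,k}^2=\frac4{m_y}\big[2H_{y,k}+2\log(2m_y+1)+t_k+\log8\big].\tag{6}$$

1. **VC penalty.** If $\mathcal F^k$ has VC dimension at most $V_k$, where $V_k\ge1$, Sauer's lemma allows $H_{y,k}=V_k\log(e+2em_y/V_k)$. Then $\phi_{y,k}^2\asymp(V_k\log(e+n_y/V_k)+t_k)/n_y$.

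2. **Finite classes.** One may take $H_{y,k}=\log|\mathcal F^k|$.

3. **Unions with a prior.** Let classes $\mathcal G_j$ have dimensions $W_j$ and prior weights $\pi_j$, and call $\Gamma_j=W_j+\log(1/\pi_j)$ the complexity of $\mathcal G_j$. Let $\mathcal F^k$ consist of $\emptyset$ and all members of the $\mathcal G_j$ with $\Gamma_j\le N:=2^k$. At most $e^N$ classes qualify, so $S_{\mathcal F^k}(6N)\le1+e^N(6e)^N<2^{6N}$. Hence $\mathcal F^k$ has dimension less than $6N$. If $\Gamma_j\le2^K$, a member of $\mathcal G_j$ is therefore charged a dimension $O(1+\Gamma_j)$, with $t_k=O(\log\log(\Gamma_j+3)+\log(1/\delta))$.

## 4 Generalizations of Theorem 1

### 4.1 A bound in terms of the realized deviations

The rule measures its overshoot on held-out data, so the first-order term need not come from a penalty. Let $A_k=\inf_{f\in\mathcal F^k}\mathcal N^\gamma(f)$, and define the random variable

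$$\Phi_k(\eta)=\sup_{f,g\in\mathcal F^k}\Big(\lambda_\alpha\big|(\mathbf P_0-\widehat{\mathbf P}_0)(g-f)\big|+\big|(\mathbf P_1-\widehat{\mathbf P}_1)(g-f)\big|-\eta\mathcal M^{\lambda_\alpha}(f)-\eta\mathcal M^{\lambda_\alpha}(g)\Big)_+ .$$

**Theorem 2.** *Under the hypotheses of Theorem 1, with probability at least $1-\delta$, for all $k\le K$ and $\eta\in(0,1/68]$,*

$$\mathcal N^\gamma(\widehat f)\le(1+C\eta)A_k+C\left[\Phi_k(\eta)+\Psi_\eta(\sigma_{1,k}^2)+\frac{\bar\gamma\phi_{0,k}^2}\eta+\phi_{1,k}^2+\bar\gamma\sqrt\alpha\,\sigma_{0,k}\right].$$

For example, suppose $|R_y-\widehat R_y|\le\psi_y$ uniformly on $\mathcal F^k$, as with the Rademacher penalties of [1]. Then $\Phi_k(\eta)\le2\lambda_\alpha\psi_0+2\psi_1$, again with no dependence on $\gamma$.

### 4.2 VC classes under a margin condition

**Theorem 3.** *Assume (5), use the VC penalties, and let $\gamma\ge2\lambda_\alpha$. Put $\varepsilon_k=(V_k+t_k)(\lambda_\alpha/n_0+1/n_1)$. With probability at least $1-2\delta$,*

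$$\mathcal N^\gamma(\widehat f)\le\min_{k\le K,\ 0<\theta\le1}\left\{(1+\theta)A_k+C(1+q)\left[\Big(\frac{B\varepsilon_k^{1+q}}{\theta^q}\Big)^{\frac1{2+q}}+\frac{\bar\gamma\phi_{0,k}^2+\phi_{1,k}^2}{\theta}+\bar\gamma\sqrt{\frac{\alpha t_k}{n_0}}\right]\right\}.$$

## 5 Lower Bounds

In this section a rule may return any randomized classifier, unless stated otherwise. Since $\mathcal M^\kappa\ge\mathcal N^\kappa$, the bounds apply to both net errors.

**Theorem 4.** *Let $\alpha\le1/2$, $0<\kappa\le\infty$ and $\bar\kappa=\min\{\kappa,1/\alpha\}$. Let $V$ be an integer with $1\le V\le\alpha n_0$, let $n_1$ be arbitrary, and let $0<\lambda\le\bar\kappa/4$. In each case below there is a class $\mathcal F$ of subsets of $\mathbb R$, of VC dimension at most $V$, such that for every rule some pair of densities with the stated properties makes the inequality hold with probability at least $1/10$.*

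*(a) (Rules confined to the class.) Suppose the rule takes values in the convex hull of $\mathcal F\cup\{\emptyset\}$. Then $f^*_\alpha\in\mathcal F$, $\lambda_\alpha=\lambda$, and*
$$\mathcal N^\kappa(\widehat f)\ge c\,\bar\kappa\sqrt{\alpha V/n_0}.$$

*(b) (First-order term.) Suppose $q\ge0$ and $\varepsilon:=V(\lambda/n_0+1/n_1)\le B\le\lambda\alpha$. Then $f^*_\alpha\in\mathcal F$, $\lambda_\alpha=\lambda$, condition (5) holds, and, with $c_q>0$ depending only on $q$,*
$$\mathcal N^\kappa(\widehat f)\ge c_q(B\varepsilon^{1+q})^{1/(2+q)}.$$

*(c) (Second-order term.) Suppose $0\le A\le\bar\kappa\alpha/16$. Then $\lambda_\alpha=0$, $\min_{\mathcal F}\mathcal N^\kappa\le A$, and*
$$\mathcal N^\kappa(\widehat f)\ge\min_{\mathcal F}\mathcal N^\kappa+c\Big(\sqrt{A\bar\kappa V/n_0}+\bar\kappa V/n_0\Big).$$

*(d) (Confidence term.) Suppose $\Pr(R_0(\widehat f)>\alpha)\le\delta\le1/8$ for all pairs of densities. Then $\mathcal F=\{f^*_\alpha\}$, $\lambda_\alpha=0$, and*
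$$R_1(\widehat f)-\beta_\alpha\ge c\min\Big\{1,\sqrt{\log(1/\delta)/(\alpha n_0)}\Big\}.$$

Part (a) shows that leaving the class is necessary. Fix $\alpha$ and $\kappa$, take $V\asymp\sqrt{n_0}$, and let $\lambda$ be small and $n_1$ large. Every rule confined to the class, including both rules of [1], then has net error of order at least $n_0^{-1/4}$. NP-CUT has net error $O(n_0^{-1/2}\log n_0)$.

Part (c) matches, up to the logarithm in $\phi_0^2$, the result of minimizing $\theta A+\bar\kappa\phi_0^2/\theta$ over $\theta$. So neither the squared penalty nor its factor $1/\theta$ can be dropped.

Finally, fix $\alpha,\lambda,B,q$ as in (b) and a small $\delta$, and let $n_0\asymp n_1\asymp n$ with $V/n$ small. Consider rules that respect the level with probability $1-\delta$, and distributions with $f^*_\alpha\in\mathcal F$, $\lambda_\alpha\le\lambda$ and (5). By (b), (d) and Theorem 3, the minimax excess false negative probability, in the worst case over classes of dimension $V$, has the exact order

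$$(V/n)^{\frac{1+q}{2+q}}+n^{-1/2}.$$

## 6 Extensions

### 6.1 Anomaly detection

Suppose $\mathbf P_1$ is a known reference distribution. Replace both of its empirical versions by $\mathbf P_1$, and set $\phi_{1,k}=\sigma_{1,k}=0$. The proofs of Theorems 1 and 2 are unchanged. With $\gamma=\infty$, the complement of $\widehat f$ is a minimum volume set estimate whose $\mathbf P_0$-mass is at least $1-\alpha$ with probability $1-\delta$. Corollary 1 bounds its reference volume.

### 6.2 What remains open

We have not determined the exact logarithmic factors in the second-order terms, or whether the term $\log k$ in $t_k$ is needed. Our root penalties are nonrandom, so data-dependent penalties improve only the first-order term. The constants are not optimized, and the minimizations (2) and (3) can be computationally hard.

## A Proofs

In Sections A.1–A.5 we write $\lambda,\beta,f^*$ for $\lambda_\alpha,\beta_\alpha,f^*_\alpha$.

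### A.1 Proofs of Lemmas 1 and 2

The inequality $\Delta\le\mathcal M^\lambda$ is immediate. From $\Delta\ge0$ we get $(\beta-R_1)_+\le\lambda(R_0-\alpha)_+$, which gives $\mathcal M^\kappa\le\mathcal N^{\kappa+\lambda}$. For disjoint $E$ and $f$,
$$0\le\Delta(f\cup E)=\Delta(f)-\mathbf P_1(E)+\lambda\mathbf P_0(E).$$
This proves Lemma 1.

For Lemma 2(1), let $f'=f^*+(f-f^*)/b^2$. Then $\rho(f')=\rho(f)/b^2$, and $\mathcal M^\lambda(f')\le\mathcal M^\lambda(f)/b^2$ by convexity. Hence $b\Psi_\theta(\varepsilon)\ge\sqrt{\varepsilon\rho(f)}-(\theta/b)\mathcal M^\lambda(f)$.

For (2), the identity $p_1+\lambda p_0=|p_1-\lambda p_0|+2\min\{p_1,\lambda p_0\}$ gives
$$\rho(f)\le\Delta(f)+2\min\{\lambda(R_0(f)+\alpha),\,R_1(f)+\beta\}\le4\tau+3\mathcal M^\lambda(f).$$
For (3), the identity $\Delta(f)=\int|f-f^*|\xi\,d\mu$ gives $\rho(f)\le\mu(\xi\le u)+\mathcal M^\lambda(f)/u$. In both cases, conclude by subadditivity of the square root and $\sqrt{ax}-\theta x\le a/(4\theta)$. □

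### A.2 The good event and a slicing lemma

Let $\widehat p$ be a binomial frequency with $m$ trials and mean $p$. Chernoff's bound and the inequality $\mathrm{KL}(a\|p)\ge(\sqrt a-\sqrt p)^2$ give

$$\Pr\big(|\sqrt{\widehat p}-\sqrt p|>\sqrt{t/m}\big)\le2e^{-t}.\tag{7}$$

For each $k$, fix a nonrandom $f_k\in\mathcal F^k$ with $\mathcal N^\gamma(f_k)\le A_k+\bar\gamma\sqrt\alpha\,\sigma_{0,k}$. Note that $0\le A_k\le\mathcal N^\gamma(\emptyset)\le1$. Let $\Omega$ be the event on which, for every $k$, the square roots of the true and empirical probabilities differ by at most:

- $\phi_{y,k}$, for $\widehat{\mathbf P}_y(D)$ with $D\in\mathcal D^k$ and $y=0,1$;
- $\sigma_{0,k}$, for $\widehat{\mathbf P}_0(f_k)$ and $\widetilde{\mathbf P}_0(g_k)$;
- $\sigma_{1,k}$, for $\widetilde{\mathbf P}_1(\widehat f_j\setminus\widehat f_k)$ and $\widetilde{\mathbf P}_1(\widehat f_k\setminus\widehat f_j)$ with $j<k$.

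In the last two items, each set is independent of the sample that measures it. By Definition 1 and (7),
$$\Pr(\Omega^c)\le\sum_k(4k+2)e^{-t_k}\le\sum_k\frac{0.6\,\delta}{k^2}\le\delta .$$
By **A1**, we may also assume on $\Omega$ that the class 0 points have distinct first coordinates. On $\Omega$, every $D\in\mathcal D^k$ satisfies

$$|\mathbf P_y(D)-\widehat{\mathbf P}_y(D)|\le2\phi_{y,k}\sqrt{\mathbf P_y(D)}+\phi_{y,k}^2,\tag{8}$$

and each of $\mathbf P_y(D)$ and $\widehat{\mathbf P}_y(D)$ is at most twice the other plus $2\phi_{y,k}^2$.

Define $J_k=c_k+R_1(\widehat f_k)-\beta$. On $\Omega$ we have $R_0(\widehat f_k)\le\ell_k(D_k)$. Since $\gamma\ge2\lambda$, Lemma 1 then gives

$$\mathcal M^\lambda(\widehat f_k)\le\mathcal N^\gamma(\widehat f_k)\le J_k.\tag{9}$$

**Lemma 3.** *On $\Omega$, if $1/m_0\le r\le\widehat{\mathbf P}_0(E)$, there is a slab $I$ with $\widehat{\mathbf P}_0(E\cap I)\ge r$ and $\widehat{\mathbf P}_1(E\cap I)\le4r\,\widehat{\mathbf P}_1(E)/\widehat{\mathbf P}_0(E)$.*

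*Proof.* Let $N=m_0\widehat{\mathbf P}_0(E)$ and $i=\lceil rm_0\rceil\le\min\{N,2rm_0\}$. Partition the space into $\lfloor N/i\rfloor$ slabs, each containing at least $i$ of these $N$ points. The number of slabs is at least $N/(2i)\ge\widehat{\mathbf P}_0(E)/(4r)$. Take the one with the smallest value of $\widehat{\mathbf P}_1(E\cap I)$. □

### A.3 Proof of Theorem 2

Work on $\Omega$ and fix $k$ and $\eta$. Abbreviate $f=f_k$, $g=g_k$, $\sigma=\sigma_{0,k}$, $\phi_y=\phi_{y,k}$ and $A=\mathcal N^\gamma(f)$. Lemma 1 gives $\Delta(f)\le\mathcal M^\lambda(f)\le A$. Recall that $\sigma\le\phi_0$ and $\lambda\le\bar\gamma$. Define

$$b_f=(R_0(f)-\alpha)_+,\qquad b_g=\big(L_\sigma(\widehat R_0(g))-\alpha\big)_+,\qquad Z_y=|(\mathbf P_y-\widehat{\mathbf P}_y)(g-f)|,$$

$$\omega=(\overline R_k-\alpha-b_g)_+,\qquad s=\sigma\sqrt\alpha+\phi_0\sqrt{b_f}+\phi_0\sqrt{b_g}+\phi_0^2 .$$

Thus $\omega$ is the overshoot that the fitting step did not pay for. Since $L_\sigma(\widehat R_0(f))\le R_0(f)$, optimality in (2) yields

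$$\gamma b_g+R_1(g)-\beta\le A+Z_1.\tag{10}$$

When $\gamma=\infty$, finiteness of $A$ forces $b_f=b_g=0$.

**Step 1: the overshoot.** Put $a=\alpha+b_g$ and $x=2\sigma\sqrt{\alpha+b_f}+Z_0$. We have $\widehat R_0(g)\le(\sqrt a+\sigma)^2$ and $R_0(f)-\widehat R_0(f)\le2\sigma\sqrt{R_0(f)}$. Therefore $R_0(g)\le(\sqrt a+\sigma)^2+x$. Using $4\sigma\sqrt x\le4\sigma^2+x$,
$$\overline R_k\le\big(\sqrt{R_0(g)}+2\sigma\big)^2\le a+6\sigma\sqrt a+13\sigma^2+2x .$$
It follows that

$$\omega\le13s+2Z_0.\tag{11}$$

**Step 2: the cost of the cut.** Let $Q$ be the minimum value in (3) minus $\gamma b_g$. We claim that

$$Q\le C\big(\lambda Z_0+\bar\gamma s+\phi_0\sqrt{\bar\gamma A}+\phi_1^2\big).\tag{12}$$

The choice $D=\emptyset$ gives $Q\le\gamma\omega$, which settles the case $\omega=0$. Assume $\omega>0$. Then $\overline R_k>\alpha$, so

$$\sqrt{R_0(g)}\ge\sqrt\alpha-2\sigma.\tag{13}$$

Put $r=(\sqrt\omega+\phi_0)^2\ge1/m_0$. Any admissible $D$ with $\widehat{\mathbf P}_0(D)\ge r$ has $\ell_k(D)\le\alpha+b_g$, and therefore gives $Q\le2\widehat{\mathbf P}_1(D)$.

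We first prove the crude bound

$$Q\le72\,\bar\gamma r.\tag{14}$$

Since $Q\le\gamma\omega\le\gamma r$, it suffices to show $Q\le72r/\alpha$. If $r>\alpha/36$, take $D=g$, which gives $Q\le2$. Otherwise $\phi_0\le\sqrt\alpha/6$, and (13) gives $\widehat{\mathbf P}_0(g)\ge(\sqrt\alpha-3\phi_0)^2\ge\alpha/4\ge r$. Lemma 3 with $E=g$ then gives $Q\le32r/\alpha$.

For a finer bound, let $v=\mathbf P_0(g\setminus f)$. By (13), $R_0(g)\ge\alpha-4\sigma\sqrt\alpha$, so
$$\mathbf P_0(f\setminus g)=v+R_0(f)-R_0(g)\le v+b_f+4\sigma\sqrt\alpha .$$
Apply (8) to $g\setminus f$ and $f\setminus g$, and use $2\phi_0(4\sigma\sqrt\alpha)^{1/2}\le\phi_0^2+4\sigma\sqrt\alpha$. This gives $Z_0\le4\phi_0\sqrt v+4s$. Together with (11),

$$r\le2\omega+2\phi_0^2\le28s+4Z_0\le44s+16\phi_0\sqrt v.\tag{15}$$

If $r\le4096s$, then (14) proves (12). Otherwise (15) gives $r\le32\phi_0\sqrt v$. Since $r>4096\phi_0^2$, we obtain
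$$v\ge\frac{r^2}{1024\,\phi_0^2}\ge4r .$$
In particular $\phi_0\le\sqrt v/2$, so $\widehat{\mathbf P}_0(g\setminus f)\ge v/4\ge r$. The set $g\setminus f$ is disjoint from $f$, so Lemma 1 gives $\widehat{\mathbf P}_1(g\setminus f)\le2(\lambda v+A+\phi_1^2)$. Lemma 3 with $E=g\setminus f$ now yields

$$Q\le\frac{64r}{v}(\lambda v+A+\phi_1^2)\le64\lambda r+16\phi_1^2+\frac{2^{16}A\phi_0^2}{r}.$$

Combining this with (14),
$$Q\le64\lambda r+16\phi_1^2+\min\{72\bar\gamma r,\ 2^{16}A\phi_0^2/r\}.$$
The minimum is at most the geometric mean of its two entries, which is $C\phi_0\sqrt{\bar\gamma A}$. By (15), $\lambda r\le28\bar\gamma s+4\lambda Z_0$. This proves (12).

We have $R_1(\widehat f_k)=R_1(g)+\mathbf P_1(D_k)$ and $\mathbf P_1(D_k)\le2\widehat{\mathbf P}_1(D_k)+2\phi_1^2$. Hence (10) and (12) give

$$J_k\le A+Z_1+Q+2\phi_1^2\le A+C\big(\lambda Z_0+Z_1+\bar\gamma s+\phi_0\sqrt{\bar\gamma A}+\phi_1^2\big).\tag{16}$$

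**Step 3: localization.** Let $\Lambda=A+Z_1+2\lambda\omega$. Since $R_0(g)\le\overline R_k$, we have $(R_0(g)-\alpha)_+\le b_g+\omega$. By Lemma 1 and (10),
$$\mathcal M^\lambda(g)\le\mathcal N^{2\lambda}(g)\le\Lambda .$$
Also $\mathcal M^\lambda(f)\le\Lambda$. For finite $\gamma$, the inequality $\Delta(g)\ge0$ and (10) give $(\gamma-\lambda)b_g\le\Lambda$, and $\Delta(f)\ge0$ gives $(\gamma-\lambda)b_f\le A$. Thus $\bar\gamma b_f$ and $\bar\gamma b_g$ are at most $2\Lambda$; this is trivial for $\gamma=\infty$.

Put $T=\bar\gamma\sigma\sqrt\alpha+3\bar\gamma\phi_0^2/\eta$. From $2\phi_0\sqrt{2\bar\gamma\Lambda}\le\eta\Lambda+2\bar\gamma\phi_0^2/\eta$ and the definition of $\Phi_k$,

$$\bar\gamma s\le\eta\Lambda+T,\qquad\lambda Z_0+Z_1\le\Phi_k(\eta)+2\eta\Lambda.\tag{17}$$

By (11) and (17), $\Lambda\le A+4\Phi_k(\eta)+26T+34\eta\Lambda$. As $\eta\le1/68$, we get $\Lambda\le2A+8\Phi_k(\eta)+52T$. Substitute this and (17) into (16), and use $\phi_0\sqrt{\bar\gamma A}\le\eta A+T$. The result is

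$$J_k\le(1+C\eta)A+C\big(\Phi_k(\eta)+T+\phi_1^2\big).\tag{18}$$

**Step 4: selection.** Consider a comparison of a current index $j$ with $k$. Put $p=\mathbf P_1(\widehat f_j\setminus\widehat f_k)$ and $p'=\mathbf P_1(\widehat f_k\setminus\widehat f_j)$, so that $J_k-J_j=c_k-c_j+p-p'$. Write $\sigma_1=\sigma_{1,k}$. On $\Omega$, the quantities $U$ and $L$ in (4) satisfy
$$p\le U\le p+4\sigma_1\sqrt p+4\sigma_1^2,\qquad p'-4\sigma_1\sqrt{p'}\le L\le p' .$$

If (4) holds, then $J_k\le J_j$. This applies at every step, so the value of $J$ at the current index never increases.

If (4) fails, then $p+p'\le\rho(\widehat f_j)+\rho(\widehat f_k)$ and (9) give
$$J_j\le J_k+6\sigma_1\Big(\sqrt{\rho(\widehat f_j)}+\sqrt{\rho(\widehat f_k)}\Big)+4\sigma_1^2\le J_k+6\eta(J_j+J_k)+12\Psi_\eta(\sigma_1^2)+4\sigma_1^2 .$$

In either case, and also for $k=1$, the final output satisfies
$$\mathcal N^\gamma(\widehat f)\le(1+C\eta)J_k+C\big(\Psi_\eta(\sigma_1^2)+\phi_1^2\big).$$
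Now apply (18) and $A\le A_k+T$. □

### A.4 Proofs of Theorem 1 and Corollary 1

Let $\varepsilon=\lambda\phi_{0,k}^2+\phi_{1,k}^2$. On $\Omega$, inequality (8) and Cauchy-Schwarz give, for all $f,g\in\mathcal F^k$,

$$\lambda|(\mathbf P_0-\widehat{\mathbf P}_0)(g-f)|+|(\mathbf P_1-\widehat{\mathbf P}_1)(g-f)|\le\sqrt{8\varepsilon\,\mu(f\triangle g)}+2\varepsilon\le3\sqrt{\varepsilon\rho(f)}+3\sqrt{\varepsilon\rho(g)}+2\varepsilon .$$

Hence $\Phi_k(\eta)\le6\Psi_{\eta/3}(\varepsilon)+2\varepsilon$. Moreover $\sigma_{1,k}^2\le\varepsilon\le\bar\gamma\phi_{0,k}^2+\phi_{1,k}^2$. Apply Theorem 2 with $\eta$ a small universal multiple of $\theta$, and then Lemma 2(1). This proves the bound in Theorem 1. The statement about $\mathcal M^\kappa$ follows from Lemma 1.

For the corollary, the bound is finite at $f=\emptyset$, so $R_0(\widehat f)\le\alpha$. Lemma 2(2) gives
$$\Psi_\theta(\varepsilon)\le2\lambda\sqrt\alpha\,\phi_{0,k}+2\sqrt\tau\,\phi_{1,k}+\chi_k/\theta .$$
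Take $\theta=\min\{1,\sqrt{\chi_k/(R_1(f)-\beta)}\}$. □

### A.5 Proof of Theorem 3

We use the relative approximation theorem of Li, Long and Srinivasan [16], solved for the accuracy parameter. There is a universal $C_0\ge1$ with the following property. Let $\mathcal G$ have VC dimension at most $V$, and let $0<\nu\le1/2$ and $t\ge1$. For an iid sample of size $N$ from $\mathbf Q$, with probability at least $1-e^{-t}$, every $G\in\mathcal G$ satisfies

$$|\mathbf Q(G)-\widehat{\mathbf Q}(G)|\le\big(\nu+\mathbf Q(G)+\widehat{\mathbf Q}(G)\big)\sqrt{\frac{C_0(V\log(1/\nu)+t)}{N\nu}}.\tag{19}$$

**Lemma 4.** *Suppose all members of $\mathcal G$ lie in a set $E$ with $\mathbf P(E)=p$, and let $0<a\le1$. For an iid sample of size $m$ from $\mathbf P$, with probability at least $1-3e^{-t}$, every $G\in\mathcal G$ satisfies*

$$|\mathbf P(G)-\widehat{\mathbf P}(G)|\le3a\,\mathbf P(G)+\frac{C}{am}\big[V\log(e+a^2mp/V)+t\big].$$

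*Proof.* We may assume $p>0$. Condition on the number $N$ of sample points in $E$, and let $\mathbf Q=\mathbf P(\cdot\mid E)$ and $H=V\log(e+a^2N/V)+t$. For $N\ge1$, apply (19) with $\nu=\min\{1/2,\,9C_0H/(a^2N)\}$.

If $\nu<1/2$, then $1/\nu\le a^2N/V$, so the square root in (19) is at most $a/3$. Rearranging bounds the deviation by $a\mathbf Q(G)+a\nu/2$. If $\nu=1/2$, then $N\le18C_0H/a^2$, and the deviation is at most $\frac52\sqrt{2C_0H/N}\le15C_0H/(aN)$. In both cases, and trivially for $N=0$,

$$m|\mathbf P(G)-\widehat{\mathbf P}(G)|\le\big(aN+|N-mp|\big)\mathbf Q(G)+CH/a .$$

By (7), outside an event of probability $2e^{-t}$ we have $N\le2mp+2t$ and $|N-mp|\le amp+2t/a$. Then $H\le2V\log(e+a^2mp/V)+3t$, and the claim follows. □

The bound in Theorem 3 is nonrandom, so fix a minimizing pair $(k,\theta)$ and choose $\eta$ as in Section A.4. Drop the index $k$, and let $\varepsilon=(V+t)(\lambda/m_0+1/m_1)\le3\varepsilon_k$. Let $j_*\ge1$ be the least integer for which $u=2^{-j_*}$ satisfies $\eta^2Bu^{2+q}\le\varepsilon$. Then

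$$W:=\frac{\varepsilon}{\eta u}\le\frac{2\varepsilon}\eta+2\Big(\frac{B\varepsilon^{1+q}}{\eta^q}\Big)^{1/(2+q)},$$

and Lemma 2(3) gives $\Psi_\eta(\sigma_1^2)\le\Psi_\eta(\varepsilon)\le2W$.

Partition the space into $E_0=\{\xi\le u\}$ and $E_j=\{2^{j-1}u<\xi\le2^ju\}$ for $1\le j\le j_*$. For each $j$ and each of $\mathbf P_0,\mathbf P_1$, apply Lemma 4 to the two classes
$$\{(g\setminus f^*)\cap E_j:g\in\mathcal F\},\qquad\{(f^*\setminus g)\cap E_j:g\in\mathcal F\}.$$
Both have dimension at most $V$. Use $3a_j=\eta2^{j-1}u$ and confidence parameter $t+j+1$. The total failure probability is at most $7e^{-t}\le\delta$.

Add these bounds, with weight $\lambda$ for class 0 and weight 1 for class 1. The linear terms sum to
$$\sum_j3a_j\,\mu\big((g\triangle f^*)\cap E_j\big)\le\eta\Delta(g)+\eta Bu^{1+q}\le\eta\mathcal M^\lambda(g)+W .$$

For $j<j_*$, condition (5) gives $a_j^2\mu(E_j)\le2^{j(2+q)}\varepsilon$. The function $x\mapsto x\log(e+b/x)$ is increasing for each $b\ge0$. So the remaining terms for this $j$ total at most
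$$\frac{C\varepsilon}{a_j}\big[\log(e+2^{j(2+q)})+j+2\big]\le C(1+q)(1+j)2^{-j}W .$$

For $j=j_*$ we have $a_j=\eta/6$. The remaining terms then total at most $C(\lambda\phi_0^2+\phi_1^2+j_*\varepsilon)/\eta$, and $j_*\varepsilon/\eta\le W$.

Writing $g-f=(g-f^*)-(f-f^*)$, we conclude that
$$\Phi(\eta)\le C(1+q)W+C(\lambda\phi_0^2+\phi_1^2)/\eta .$$
Since $\varepsilon\le C(\bar\gamma\phi_0^2+\phi_1^2)$, Theorem 2 completes the proof. □

### A.6 Proof of Theorem 4

For a randomized classifier $f$, let $f[E]$ denote its Lebesgue average on $E$.

**A family of problems.** Take disjoint unit intervals $G_0$, $G_1$ and $E_{i,\pm}$, $i\le V$. For $z\in\{\pm1\}^V$ let $f_z=G_1\cup\bigcup_iE_{i,z_i}$, and let $\mathcal F=\{f_z\}$. Fix $0<w\le\lambda\alpha/4$ and $0<u\le1/4$. The densities are constant on each interval, and come in two versions:

- version 0: $\lambda\mathbf P_0(E_{i,\pm})=(1\mp z_iu)w/V$ and $\mathbf P_1(E_{i,\pm})=w/V$;
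- version 1: $\lambda\mathbf P_0(E_{i,\pm})=w/V$ and $\mathbf P_1(E_{i,\pm})=(1\pm z_iu)w/V$.

In both versions, set $\mathbf P_1(G_1)=1-2w$. Choose $\mathbf P_0(G_1)$ so that $R_0(f_z)=\alpha$, and put the rest of $\mathbf P_0$ on $G_0$. These masses are nonnegative and do not depend on $z$.

Since $\mathbf P_1(G_1)\ge7/8$ and $\lambda\mathbf P_0(G_1)\le1/4$, we may take $f^*_\alpha=f_z$ and $\lambda_\alpha=\lambda$. On $G_0\cup G_1$ we have $\xi>1/2$. The other intervals have $\xi\ge u/3$ and total $\mu$-mass $4w$. Thus (5) holds if $4w\le B(u/3)^q$. Furthermore,

$$\Delta(f)=2uw\,\mathrm{err}_z(f),\qquad \mathrm{err}_z(f)=\frac1V\sum_i\frac{1-z_i(f[E_{i,+}]-f[E_{i,-}])}2\in[0,1].$$

Put $\varepsilon^{(0)}=\lambda V/n_0$ and $\varepsilon^{(1)}=V/n_1$. In version $y$, two sign vectors that differ in one coordinate give sample laws at Kullback-Leibler divergence
$$\frac{2uw}{\varepsilon^{(y)}}\log\frac{1+u}{1-u}\le\frac{5wu^2}{\varepsilon^{(y)}} .$$
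If $wu^2\le\varepsilon^{(y)}/16$, Pinsker's inequality bounds their total variation distance by $1/2$. The $i$th summands of $\mathrm{err}_z$ for $z_i=1$ and $z_i=-1$ add up to one. So, as in Assouad's lemma, the average over $z$ of $\mathbf E\,\mathrm{err}_z(\widehat f)$ is at least $1/4$. Hence for some $z$,

$$\Pr\big(\Delta(\widehat f)\ge uw/4\big)\ge1/8.\tag{20}$$

Also $\mathcal N^\kappa\ge\Delta$, because $\kappa\ge\lambda$.

**Part (a).** Use version 0 with $w=\lambda\alpha/4$ and $u=\frac14\sqrt{V/(\alpha n_0)}$. Write $\widehat f=b\bar f$, where $b\in[0,1]$ and $\bar f$ is a mixture of members of $\mathcal F$. Then $R_1(\bar f)=w=\beta_\alpha$. Applying (20) to $\bar f$ gives $R_0(\bar f)\ge\alpha(1+x)$, where $x=u/16$, with probability at least $1/8$. On that event,

$$\mathcal N^\kappa(\widehat f)\ge\bar\kappa\alpha\,(b(1+x)-1)_++(1-b)(1-w)\ge\frac{\bar\kappa\alpha}2\max\{bx,\,1-b\}\ge\frac{\bar\kappa\alpha x}4 .$$

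**Part (b).** Use a version with $\varepsilon^{(y)}\ge\varepsilon/2$. Take $u=\frac14(\varepsilon/B)^{1/(2+q)}$ and $w=\frac14B(u/3)^q$. Then $w\le\lambda\alpha/4$, condition (5) holds, and $wu^2\le\varepsilon/64$. Now apply (20).

**Part (c), when $A\ge\bar\kappa V/n_0$.** Use version 0 with $\lambda=\bar\kappa/4$, $w=A$ and $u=\frac14\sqrt{\lambda V/(An_0)}$. By (20), for some $z$, with probability at least $1/8$,
$$\kappa(R_0(\widehat f)-\alpha)_++R_1(\widehat f)\ge A+uA/4 .$$

We now alter $\mathbf P_1$ on a scale that the sample cannot detect. Divide each unit interval into $M$ equal blocks, and each block into $l=\lceil1/\alpha\rceil$ equal pieces. Pick one piece from each block, uniformly and independently, and let $O$ be their union. Set $\mathbf P_1^O=l\,\mathbf P_1(\cdot\cap O)$, with false negative probability $R_1^O$.

Since $\mathbf P_0(O)\le\alpha$, the pair $(\mathbf P_0,\mathbf P_1^O)$ has $\lambda_\alpha=\beta_\alpha=0$. Members of $\mathcal F$ keep their error probabilities, so $\min_{\mathcal F}\mathcal N^\kappa=A$.

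Averaged over $O$, the law of $n_1+2$ draws from $\mathbf P_1^O$ is within $(n_1+2)^2/M$ of $\mathbf P_1^{n_1+2}$ in total variation. Indeed, the two laws agree on the event that no block is hit twice. Treating the last two draws as test points gives $\mathbf E(R_1^O(\widehat f)-R_1(\widehat f))^2\to0$ as $M\to\infty$. So for large $M$ and some $O$, the new pair has $\mathcal N^\kappa(\widehat f)\ge A+uA/8$ with probability at least $1/10$. Finally, $uA=\frac18\sqrt{A\bar\kappa V/n_0}\ge\frac18\bar\kappa V/n_0$.

**Part (c), when $A<\bar\kappa V/n_0$.** It suffices to prove the bound $c\bar\kappa V/n_0$ with $f^*_\alpha\in\mathcal F$. Take $M$ disjoint unit cells with union $G$, and one further interval $G_0$. Let $\mathcal F$ consist of the unions of all but at most $V$ cells. Draw cells $T_1,\dots,T_V$ uniformly and independently, and let $\mathbf P_1$ be uniform on the remaining cells. With $x=V/(2n_0)\le\alpha/2$, put

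$$\mathbf P_0=\alpha\mathbf P_1+\frac1{2n_0}\sum_i\mathrm{Unif}(T_i)+(1-\alpha-x)\,\mathrm{Unif}(G_0).$$

The union of the remaining cells serves as $f^*_\alpha$, with $\lambda_\alpha=\beta_\alpha=0$.

Let $Y=V^{-1}\sum_i\widehat f[T_i]$. Then $R_0(\widehat f)\ge\alpha(1-R_1(\widehat f))+xY$. Since $\bar\kappa\alpha\le1$,
$$\mathcal N^\kappa(\widehat f)\ge\max\{\bar\kappa xY,\ R_1(\widehat f)\}\ge\bar\kappa x\,\frac{Y+R_1(\widehat f)}2 .$$
Also $R_1(\widehat f)\ge1-\widehat f[G]-V/M$.

In both samples, replace each draw from $\mathbf P_1$ by a uniform draw from $G$. This changes the joint law of the cells and the data by at most $(n_0+n_1)V/M$ in total variation. With probability at least $1/2$, no class 0 point comes from the $i$th component $\mathrm{Unif}(T_i)$. Conditionally on that event, $T_i$ is uniform and independent of the modified data, so the nonnegative variable $\widehat f[T_i]+1-\widehat f[G]$ has conditional mean one.

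It follows that, for large $M$, the variable $(Y+R_1(\widehat f))/2\in[0,1]$ has mean at least $1/5$ under the original law. For some choice of the cells, it is therefore at least $1/10$ with probability at least $1/10$.

**Part (d).** Let $\mathcal F=\{G_1\}$ and let $\mathbf P_1$ be uniform on $G_1$. Let $\mathbf P_0$ and $\mathbf P_0'$ be piecewise uniform, with masses $\alpha$ and $\alpha(1+x)$ on $G_1$ and the rest on $G_0$, where
$$x=\min\Big\{\frac12,\ \sqrt{\frac{\log(1/(4\delta))}{9\alpha n_0}}\Big\}.$$
Under $\mathbf P_0$ we may take $f^*_\alpha=G_1$ and $\lambda_\alpha=\beta_\alpha=0$. The divergence of the first sample law from the second is at most $4n_0\alpha x^2<\frac12\log(1/(4\delta))$.

Under $\mathbf P_0'$, the event $\{\widehat f[G_1]>1/(1+x)\}$ violates the level, so its probability is at most $\delta$. If its probability under $\mathbf P_0$ were at least $1/2$, the data processing inequality would make the divergence at least $\frac12\log(1/(4\delta))$, a contradiction. Hence under $\mathbf P_0$ we have $R_1(\widehat f)\ge x/(1+x)$ with probability at least $1/2$. □
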